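# The price of symmetrisation in independent component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scatter matrices are symmetrised, that is, computed on pairwise differences, so that they can be used in independent component analysis (ICA) with skew sources. We determine what this costs for the whole class of functionals of the distribution of the differences. Let the sources be continuous and at Kolmogorov distance at least $\gamma$ from the normal family, with $\gamma$ small. Say that a method breaks down when total variation contamination makes it miss a source, as judged by Kendall's tau. In every dimension, the best worst-case breakdown point of a symmetrised functional is $\exp\{-\Theta(\gamma^{-2})\}$, whereas a power of $\gamma$ is attainable without symmetrisation. For certain smooth but oscillating source densities, the two breakdown points are arbitrarily close to $0$ and $1/2$. For sources with finite variance and Fisher information, and influence functions of the usual U-statistic form, we find the exact variance bound under symmetrisation. Its worst case is $\exp\{\Theta(\gamma^{-2})\}$, against at most $1/(4\gamma^2)$ without symmetrisation. For identically distributed gamma sources of shape $\alpha>2$, the two bounds agree if and only if $\alpha\le4$.

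**Keywords:** Breakdown point, efficiency, homometric distributions, independence property, pairwise differences, scatter matrix.

## 1 Introduction

In the independent component (IC) model one observes

$$\boldsymbol x=A\boldsymbol s+\boldsymbol b, \tag{1}$$

where $A$ is a nonsingular $k\times k$ matrix, $k\ge2$, and the sources $s_1,\dots,s_k$ are independent and non-normal. The aim is to find an unmixing matrix $W$ such that $W\boldsymbol x$ has independent components. By the Darmois–Skitovich theorem, $W$ is unique up to the order and scale of its rows (Comon [5]).

Oja et al. [15] showed how $W$ can be obtained from two scatter matrices that are diagonal whenever the components are independent. For symmetric sources every scatter matrix is diagonal, but for skew sources the common robust ones need not be. The standard remedy is to apply them to $\boldsymbol x-\boldsymbol x'$, where a prime always denotes an independent copy. Dümbgen [7] symmetrised Tyler's estimator, Sirkiä et al. [21] general M-estimators, and Roelant et al. [17] S-estimators. Taskinen et al. [23] studied the resulting ICA methods, and Nordhausen and Tyler [14] recommended symmetrisation for robust plug-in methods more widely. The classical FOBI and JADE functionals (see Miettinen et al. [13]) use only second and fourth cumulants, so they too depend only on the distribution of $\boldsymbol x-\boldsymbol x'$.

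Sirkiä et al. [21] found that, in elliptical models, symmetrisation trades some robustness for efficiency. They left open the behaviour of symmetrised functionals in the IC model, where symmetrisation is actually needed. Since then, particular estimators have been analysed [13], and estimators designed for skew sources have been developed (Hallin and Mehta [9]). The unrestricted efficiency bound is given by Amari and Cardoso [1] and Chen and Bickel [4]. Sokol et al. [22] and Mahvari and Kramer [11] quantified identifiability, and Auddy and Yuan [2] found minimax rates under kurtosis conditions. None of these results tells how well the *best* symmetrised method can do.

In this paper we answer that question. Differencing retains the modulus of the characteristic function and discards its phase. By Cramér's theorem, $s-s'$ is non-normal whenever $s$ is, so no identifiability is lost. We show that nearly all of the robustness and efficiency can nevertheless be lost, even for log-concave sources, and that no choice of weight functions or number of scatter matrices prevents this. We find the order of the exponent of the worst-case loss. We also give an exact variance bound and conditions under which it equals the unrestricted one.

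Several classical ideas enter the proofs. Reflecting one factor of a convolution is the standard way of producing measures with the same differences (Rosenblatt and Seymour [18]). Cramér's theorem is stable only at a logarithmic rate (Sapogov [20], Maloshevskii [12]) and is unstable in stronger distances (Bobkov et al. [3]). Our examples are in that spirit, but they must also give exact equality of two multivariate difference distributions. One of them uses product sets with many more differences than sums, a device familiar from additive combinatorics (see Ruzsa [19]). The positive robustness results use minimum distance functionals (Donoho and Liu [6]).

Section 2 fixes the definitions. Breakdown points are treated in Section 3 and efficiencies in Section 4. Section 5 discusses the scope of the results, and all proofs are collected in the Appendix.

## 2 Definitions and basic properties

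Throughout, the true sources have continuous distributions. No moments are assumed before Section 4. The letters $c$, $C$ and $\gamma_0$ denote positive absolute constants, whose values may change from one occurrence to the next. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and measure non-normality by

$$\Gamma(s)=\inf_{\mu\in\mathbb R,\ \sigma>0}\ \sup_t\left|\Pr(s\le t)-\Phi\left(\frac{t-\mu}{\sigma}\right)\right|.$$

The family of distributions (1) with $\Gamma(s_j)\ge\gamma$ for all $j$ is denoted by $\mathcal F_{k,\gamma}$.

**Definition 1.** *An IC functional assigns a nonsingular matrix $W(G)$ to every distribution $G$ on $\mathbb R^k$, and gives an unmixing matrix at every distribution of the form (1). It is symmetrised if $W(G)$ depends on $G$ only through the distribution of $\boldsymbol x-\boldsymbol x'$, where $\boldsymbol x\sim G$.*

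Two distributions are *homometric* if they have the same difference distribution or, equivalently, characteristic functions of equal modulus. If $\check\mu$ denotes the reflection of $\mu$ in the origin, then $\mu_1*\mu_2$ and $\mu_1*\check\mu_2$ are homometric. A symmetrised functional takes the same value at both.

To assess a matrix $W$ at a distribution $F$ of the form (1), we use Kendall's $\tau$, which needs neither moments nor a scaling convention:

$$L(W,F)=\max_j\min_i\big\{1-|\tau((W\boldsymbol x)_i,s_j)|\big\}.$$

Thus $L\le1/5$ means that every source has absolute rank correlation at least $0.8$ with some output. Contamination is measured by $TV(F,G)=\sup_B|F(B)-G(B)|$, the fraction of mass that must be replaced to turn $F$ into $G$.

**Definition 2.** *The breakdown point of $W$ at $F$ is*

$$\epsilon^*(W,F)=\inf\{TV(F,G):L(W(G),F)>1/5\}.$$

*For a family $\mathcal F$, let $\epsilon^*(\mathcal F)=\sup_W\inf_{F\in\mathcal F}\epsilon^*(W,F)$, the supremum being over all IC functionals. The supremum over symmetrised IC functionals is denoted by $\epsilon_S^*(\mathcal F)$.*

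## 3 Breakdown points

The first theorem shows that the worst-case price of symmetrisation is exponential.

**Theorem 1.** *For all $k\ge2$ and $0<\gamma\le\gamma_0$,*

$$\epsilon^*(\mathcal F_{k,\gamma})\ge\gamma^{C},\qquad\text{whereas}\qquad e^{-C/\gamma^2}\le\epsilon_S^*(\mathcal F_{k,\gamma})\le e^{-c/\gamma^2}.$$

*The last inequality already holds for a subfamily of two distributions with orthogonal mixing matrices and a common log-concave source density.*

The unfavourable density is an exponentially tilted Airy function with a modified left tail. It is bell-shaped and slightly skew, and almost all of its non-normality lies in the phase of its characteristic function.

If oscillating densities are allowed, the gap becomes as large as possible.

**Theorem 2.** *For every $k\ge2$ and $0<\delta<1/2$ there is a smooth density $f$, bounded by a multiple of $\phi$, with the following property. If $\mathcal F$ consists of all distributions (1) whose sources have density $f$, then*

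$$\epsilon^*(\mathcal F)\ge\tfrac12-\delta\qquad\text{and}\qquad\epsilon_S^*(\mathcal F)\le\delta.$$

The upper bounds in both theorems come from pairs of exactly homometric distributions that have densities and all moments. They use no equivariance, continuity or Fisher consistency. They therefore also cover methods that are valid on only a part of the IC model, such as those based on two symmetrised scatter matrices.

## 4 Influence functions and efficiencies

Call a non-normal source *regular* if it has mean zero, variance one and an absolutely continuous density $f_j$ whose score $g_j=-f_j'/f_j$ satisfies $J_j=E[g_j(s_j)^2]<\infty$. Then $E[s_jg_j(s_j)]=1$ and $J_j>1$. In this section all sources are regular, and we use coordinates in which $\boldsymbol x=\boldsymbol s$.

Fix $i\ne j$. Consider an unmixing matrix estimate, ordered and scaled to have unit diagonal, with

$$\sqrt n\,\widehat W_{ij}=n^{-1/2}\sum_{l=1}^n\psi(\boldsymbol x_l)+o_p(1),\qquad E[\psi^2]<\infty.$$

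Its asymptotic variance is $E[\psi^2]$. If the estimate is regular in the usual semiparametric sense, then perturbing the source densities and the mixing matrix gives

$$E[\psi\mid s_p]=0,\qquad E[\psi\,g_p(s_p)s_q]=-\mathbf 1\{(p,q)=(i,j)\}\qquad\text{for all }p\ne q. \tag{2}$$

The least variance under (2) is the familiar bound [1, 4]

$$V_{ij}=\frac{J_j}{J_iJ_j-1},\qquad\text{attained only by}\qquad\psi^*=-\frac{J_jg_i(s_i)s_j-s_ig_j(s_j)}{J_iJ_j-1}. \tag{3}$$

Smooth symmetrised estimates are asymptotically U-statistics of the differences; see Sirkiä et al. [21] and Dümbgen and Nordhausen [8]. Their influence functions thus have the form

$$\psi(\boldsymbol s)=2E[h(\boldsymbol s-\boldsymbol s')\mid\boldsymbol s],\qquad h(-\boldsymbol d)=h(\boldsymbol d),\qquad E[h(\boldsymbol s-\boldsymbol s')^2]<\infty. \tag{4}$$

**Definition 3.** *The symmetrised variance bound $V_{ij}^S$ is the infimum of $E[\psi^2]$ over all $\psi$ satisfying (2) and (4).*

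The kernel $h$ may be tuned to the true sources, so $V_{ij}^S$ also bounds adaptive procedures with an expansion of this form.

Write $\boldsymbol z=(s_i,s_j)^T$. A real square integrable function $v(\boldsymbol z)$ is a *phase score* if

$$\operatorname{Re}\left\{E[v(\boldsymbol z)e^{\mathrm i\boldsymbol t^T\boldsymbol z}]\,E[e^{-\mathrm i\boldsymbol t^T\boldsymbol z}]\right\}=0\qquad\text{for all }\boldsymbol t\in\mathbb R^2. \tag{5}$$

Such a perturbation leaves the modulus of the characteristic function unchanged to first order. Symmetrisation costs exactly as much as making the phase an unknown nuisance parameter.

**Theorem 3.** *For regular sources, $V_{ij}^S$ depends only on $f_i$ and $f_j$, and*

$$\frac1{V_{ij}^S}=\inf_{\beta,\,v}E\left[\big(g_i(s_i)s_j-\beta s_ig_j(s_j)-v(s_i,s_j)\big)^2\right],$$

*where $\beta$ ranges over the real numbers and $v$ over the phase scores.*

Whether anything is lost can often be decided from the Kullback–Leibler divergence of a shift,

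$$K_j(t)=E\left[\log\frac{f_j(s_j)}{f_j(s_j+t)}\right].$$

**Theorem 4.** *Let the sources be regular, and let $f_i$ and $f_j$ be positive with bounded scores. If $V_{ij}^S=V_{ij}$, then $K_i$ and $K_j$ are even. The converse holds if the characteristic functions of $s_i$ and $s_j$ have no real zeros.*

Thus nothing is lost for logistic sources, or for $t$ sources with more than two degrees of freedom. Being symmetric, however, these need no symmetrisation. Since $K_j'(t)=E[g_j(s_j+t)]$, there is a strict loss in the setting of Theorem 4 whenever $g_j$ has limits at $\pm\infty$ of unequal size. The asymmetric Laplace distribution is an example.

Sources supported on a half-line can behave differently.

**Theorem 5.** *Let $s_i$ and $s_j$ both have the standardised gamma distribution with shape $\alpha>2$. If $\alpha\le4$, then $V_{ij}^S=V_{ij}$. If $\alpha>4$, then*

$$\frac{V_{ij}}{V_{ij}^S}\le\frac{3\alpha}{\alpha^2-2\alpha+4}<1.$$

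Table 1 lists the bound for $\chi^2$ sources.

Table 1: Upper bound, rounded upwards, for the efficiency of any estimate satisfying (2) and (4) at two $\chi^2_\nu$ sources.

| $\nu$ | 8 | 10 | 12 | 20 | 40 | 100 |
|---|---|---|---|---|---|---|
| Efficiency bound | 1.00 | 0.79 | 0.65 | 0.36 | 0.17 | 0.07 |

The worst case has the same exponential order as in Theorem 1.

**Theorem 6.** *For regular sources with $\Gamma(s_i)\ge\gamma$,*

$$V_{ij}\le\frac1{4\gamma^2}\qquad\text{and}\qquad V_{ij}^S\le e^{C/\gamma^2}.$$

*For every $0<\gamma\le\gamma_0$ there are identically distributed, regular, log-concave sources with $\Gamma(s_i)\ge\gamma$ and $V_{ij}^S\ge e^{c/\gamma^2}$.*

## 5 Final remarks

In the IC model, symmetrisation can sacrifice robustness and efficiency at the same time. The use of pairs is not itself the cause. The polynomial bound in Theorem 1 is also proved from the sign-change symmetry of $\boldsymbol s-\boldsymbol s'$, but with the sum $\boldsymbol s+\boldsymbol s'$ held fixed instead of being discarded. This suggests pairwise estimating equations whose weights may depend on the sum.

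Our results concern functionals and influence functions. They do not cover arbitrary statistics of the labelled sample differences, which determine the sample up to a shift. The minimum distance functionals serve as benchmarks, and we make no claim about their computation. We have not optimised the constants in the exponents, or the power of $\gamma$ in Theorem 1.

## References

[1] Amari, S. and Cardoso, J.-F. (1997), Blind source separation: semiparametric statistical approach, *IEEE Transactions on Signal Processing*, **45**, 2692–2700.

[2] Auddy, A. and Yuan, M. (2023), Large dimensional independent component analysis: statistical optimality and computational tractability, arXiv:2303.18156.

[3] Bobkov, S.G., Chistyakov, G.P. and Götze, F. (2012), Entropic instability of Cramér's characterization of the normal law. In *Selected Works of Willem van Zwet*, Springer, New York.

[4] Chen, A. and Bickel, P.J. (2006), Efficient independent component analysis, *Annals of Statistics*, **34**, 2825–2855.

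[5] Comon, P. (1994), Independent component analysis, a new concept?, *Signal Processing*, **36**, 287–314.

[6] Donoho, D.L. and Liu, R.C. (1988), The "automatic" robustness of minimum distance functionals, *Annals of Statistics*, **16**, 552–586.

[7] Dümbgen, L. (1998), On Tyler's M-functional of scatter in high dimension, *Annals of the Institute of Statistical Mathematics*, **50**, 471–491.

[8] Dümbgen, L. and Nordhausen, K. (2022), Approximating symmetrized estimators of scatter via balanced incomplete U-statistics, arXiv:2208.09426.

[9] Hallin, M. and Mehta, C. (2015), R-estimation for asymmetric independent component analysis, *Journal of the American Statistical Association*, **110**, 218–232.

[10] Linnik, Yu.V. and Ostrovskii, I.V. (1977), *Decomposition of Random Variables and Vectors*, American Mathematical Society, Providence.

[11] Mahvari, M.M. and Kramer, G. (2024), Stability of the Ghurye–Olkin characterization of vector Gaussian distributions, arXiv:2405.01707.

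[12] Maloshevskii, S.G. (1968), Sharpness of an estimate of N.A. Sapogov in the stability problem of Cramér's theorem, *Theory of Probability and its Applications*, **13**, 494–496.

[13] Miettinen, J., Taskinen, S., Nordhausen, K. and Oja, H. (2015), Fourth moments and independent component analysis, *Statistical Science*, **30**, 372–390.

[14] Nordhausen, K. and Tyler, D.E. (2015), A cautionary note on robust covariance plug-in methods, *Biometrika*, **102**, 573–588.

[15] Oja, H., Sirkiä, S. and Eriksson, J. (2006), Scatter matrices and independent component analysis, *Austrian Journal of Statistics*, **35**, 175–189.

[16] Olver, F.W.J., Lozier, D.W., Boisvert, R.F. and Clark, C.W. (2010), *NIST Handbook of Mathematical Functions*, Cambridge University Press.

[17] Roelant, E., Van Aelst, S. and Croux, C. (2009), Multivariate generalized S-estimators, *Journal of Multivariate Analysis*, **100**, 876–887.

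[18] Rosenblatt, J. and Seymour, P.D. (1982), The structure of homometric sets, *SIAM Journal on Algebraic and Discrete Methods*, **3**, 343–350.

[19] Ruzsa, I.Z. (2008), Many differences, few sums, *Annales Universitatis Scientiarum Budapestinensis, Sectio Mathematica*, **51**, 27–38.

[20] Sapogov, N.A. (1959), On independent terms of a sum of random variables which is distributed almost normally (in Russian), *Vestnik Leningradskogo Universiteta*, **14**, 78–105.

[21] Sirkiä, S., Taskinen, S. and Oja, H. (2007), Symmetrised M-estimators of multivariate scatter, *Journal of Multivariate Analysis*, **98**, 1611–1629.

[22] Sokol, A., Maathuis, M.H. and Falkeborg, B. (2014), Quantifying identifiability in independent component analysis, *Electronic Journal of Statistics*, **8**, 1438–1459.

[23] Taskinen, S., Sirkiä, S. and Oja, H. (2007), Independent component analysis based on symmetrised scatter matrices, *Computational Statistics & Data Analysis*, **51**, 5103–5111.

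## Appendix: Proofs of the results

Theorem 1 rests on five lemmas. The first two give its upper bound and the other three its lower bounds.

We begin with the unfavourable source. We use the following facts about the Airy function ([16], Chapter 9). It is bounded and satisfies $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$. On $[0,\infty)$ it is positive, with $|\mathrm{Ai}'/\mathrm{Ai}|\le C(1+\sqrt x)$. The number $b_0=-\mathrm{Ai}'(0)/\mathrm{Ai}(0)$ lies in $(0,1)$, and

$$\int_{-\infty}^\infty e^{zx}\mathrm{Ai}(x)\,dx=e^{z^3/3},\qquad\operatorname{Re}z>0. \tag{6}$$

Put $B(x)=\mathrm{Ai}(x)$ for $x\ge0$ and $B(x)=\mathrm{Ai}(0)e^{-b_0x}$ for $x<0$. For $\lambda\ge1$, let $x$ have density

$$f_\lambda(x)=e^{\lambda x}B(x)/Z_\lambda,$$

where $Z_\lambda$ is the normalising constant. Let $P_\kappa$ be the distribution of $(x-\lambda^2)/\sqrt{2\lambda}$, indexed by $\kappa=(2\lambda^3)^{-1/2}$.

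**Lemma 1.** *The distribution $P_\kappa$ is log-concave. For small $\kappa$, it is within $Ce^{-1/(6\kappa^2)}$ in total variation of the signed measure $S_\kappa$ with Fourier transform $\exp(-t^2/2-\mathrm i\kappa t^3/6)$, and $\Gamma(P_\kappa)\ge c\kappa$. As $\kappa\to0$, it converges to $N(0,1)$ weakly and in second moment.*

**Proof of Lemma 1.** The function $B$ is continuously differentiable, and $\log B$ is linear for $x<0$. For $x>0$,

$$-\mathrm{Ai}^2(\log\mathrm{Ai})''=(\mathrm{Ai}')^2-x\,\mathrm{Ai}^2=\int_x^\infty\mathrm{Ai}^2>0.$$

This proves log-concavity. By (6), the signed density $e^{\lambda x-\lambda^3/3}\mathrm{Ai}(x)$ has Fourier transform $\exp(\mathrm i\lambda^2t-\lambda t^2-\mathrm it^3/3)$. After the stated change of variable it becomes $S_\kappa$. Also

$$\int(1+x^2)e^{\lambda x}|B(x)-\mathrm{Ai}(x)|\,dx\le C.$$

Hence $Z_\lambda=e^{\lambda^3/3}+O(1)$. Since $\lambda^3/3=1/(6\kappa^2)$, the total variation bound and the convergence follow.

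By Fourier inversion, the distribution function of $P_\kappa$ is

$$H(t)=\Phi(t)-\tfrac{\kappa}{6}(t^2-1)\phi(t)+O(\kappa^2).$$

The second difference of $\Phi^{-1}\circ H$ at $-1,0,1$ is therefore $-\kappa/3+O(\kappa^2)$. For a normal distribution function it is zero. As $\Phi^{-1}$ is Lipschitz on $[0.1,0.9]$, we get $\Gamma(P_\kappa)\ge c\kappa$. $\square$

From now on, $R$ denotes the rotation by $\pi/4$ of the first two coordinates, and $\angle$ the angle between two lines.

**Lemma 2.** *Let the sources have a common distribution which converges to $N(0,1)$ weakly and in second moment. Then eventually, for all $k$, $j$ and $\boldsymbol w\ne\boldsymbol0$,*

$$\left|1-|\tau(\boldsymbol w^T\boldsymbol s,s_j)|-\tfrac2\pi\angle(\boldsymbol w,\boldsymbol e_j)\right|<\tfrac1{20}. \tag{7}$$

*When (7) holds, no matrix has $L\le1/5$ at both the distribution of $\boldsymbol s$ and that of $R^T\boldsymbol s$.*

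**Proof of Lemma 2.** Let $\|\boldsymbol w\|=1$ and $\theta=\angle(\boldsymbol w,\boldsymbol e_j)$, where we may assume $\theta>0$. Put $\boldsymbol d=(\boldsymbol s-\boldsymbol s')/\sqrt2$ and $y=\sum_{l\ne j}w_ld_l/\sin\theta$. By symmetry and independence,

$$1-|\tau|=\Pr(|d_j|\cos\theta<|y|\sin\theta).$$

Couple the $d_l$, independently over $l$, with standard normal variables so that the mean squared errors tend to zero. The errors have mean zero, so $(d_j,y)$ approaches a standard normal pair in $L^2$, uniformly in $k$ and $\boldsymbol w$. The distribution function of its polar angle then converges uniformly to the uniform one, which gives (7).

If $L\le1/5$ at the distribution of $\boldsymbol s$, each coordinate axis is at an angle less than $\pi/8$ from some row. These $k$ rows are distinct, so they are all the rows. At the other distribution, some row would have to be at an angle less than $\pi/8$ from $R^T\boldsymbol e_1$. This is impossible, since that vector is at least $\pi/4$ away from every axis. $\square$

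For the lower bounds we use a weaker distance. A *wedge* is an intersection of two open or closed half-spaces, with the empty set and the whole space allowed as half-spaces. Let $\omega(F,G)$ be the supremum of $|F(B)-G(B)|$ over wedges $B$. We also apply $\omega$ to random vectors, meaning their distributions. Clearly $\omega\le TV$, and affine maps do not increase $\omega$. Since sections of wedges are wedges,

$$\omega(F\otimes F,G\otimes G)\le2\omega(F,G). \tag{8}$$

**Lemma 3.** *Let $\boldsymbol\xi\in\mathbb R^4$ have independent components, with $\xi_1$ continuous. Let $O$ be orthogonal with all $|O_{ij}|\ge1/4$. If $\omega(\boldsymbol\xi,O\boldsymbol\xi)\le\delta$, then $\Gamma(\xi_1)\le C\delta^c$.*

**Proof of Lemma 3.** We may assume that $\delta>0$ is small. Put $\boldsymbol\eta=\boldsymbol\xi-\boldsymbol\xi'$ and $p(t)=\max_j\Pr(|\eta_j|>t)$. By (8), $\omega(\boldsymbol\eta,O\boldsymbol\eta)\le2\delta$.

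For $i\ne l$, the set $\{|x_i|>20t,\ |x_l|\le t\}$ is a signed combination of four wedges. It can contain $O\boldsymbol\eta$ only if two of the $|\eta_j|$ exceed $t$. Indeed, if at most one does and $|(O\boldsymbol\eta)_l|\le t$, then that one is at most $16t$, and so $|(O\boldsymbol\eta)_i|\le19t$. Hence

$$(1-p(t))\,p(20t)\le6p(t)^2+8\delta.$$

Let $p_0=20^{-4}/12$. Since $p(0)=1$, we may rescale so that $\inf\{t:p(t)\le p_0\}=1$. For $t\ge1$ we get $p(20t)\le20^{-4}p(t)+16\delta$, and thus $p(t)\le Ct^{-4}+17\delta$.

If $m_j$ is a median of $\xi_j$, then $\Pr(|\xi_j-m_j|>t)\le2p(t)$. Let $\tilde\xi_j$ equal $\xi_j$ when $|\xi_j-m_j|\le\delta^{-1/4}$, and $m_j$ otherwise. Then

$$\Pr(\tilde\xi_j\ne\xi_j)\le C\delta,\qquad E|\tilde\xi_j-m_j|^3\le C.$$

As $p(1/2)>p_0$, at least one $\tilde\xi_j$ has variance at least $c$.

Each $\xi_i$ is within $\delta$ of $\sum_jO_{ij}\xi_j$ in Kolmogorov distance. Substitute this relation into itself for $n$ rounds, always using independent copies. Then $\xi_1$ is within $4^n\delta$ of a linear combination of $4^n$ independent copies of the $\xi_j$. The coefficients are at most $(13/16)^{n/2}$ in modulus and their squares sum to one. For each $j$, the squared coefficients of the copies of $\xi_j$ sum to at least $1/16$. Replacing each $\xi_j$ by $\tilde\xi_j$ and applying the Berry–Esseen theorem gives

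$$\Gamma(\xi_1)\le C4^n\delta+C(13/16)^{n/2}.$$

Choose $n$ with $4^n$ of order $\delta^{-1/2}$. $\square$

The following notation will be used twice. Given a nonsingular $M$ and an index $j$, put $r_i=(M^{-1})_{ji}M_{ij}$, so that $\sum_ir_i=1$. For a set $I$ of indices let $r=\sum_{i\in I}r_i$, and define the linear forms

$$\begin{aligned}U(\boldsymbol x)&=\sum_{i\in I}(M^{-1})_{ji}(M\boldsymbol x)_i=rx_j+w(\boldsymbol x),\\ V(\boldsymbol x)&=\sum_{i\notin I}(M^{-1})_{ji}(M\boldsymbol x)_i=(1-r)x_j-w(\boldsymbol x).\end{aligned} \tag{9}$$

Here $w$ does not involve $x_j$. The forms $U$ and $V$ are independent whenever $M\boldsymbol x$ has independent components.

**Lemma 4.** *Let $\boldsymbol z$ be either $\boldsymbol s$ or $\boldsymbol s-\boldsymbol s'$. Suppose that $\omega(M\boldsymbol z,\Pi)\le\delta$ for a product distribution $\Pi$, which in the second case has symmetric factors. If $1-|\tau((M\boldsymbol s)_i,s_j)|>1/5$ for all $i$, then $\Gamma(z_j)\le C\delta^c$.*

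**Proof of Lemma 4.** We may assume $\delta\le1/160$.

*Step 1: $I$ can be chosen so that $r=\cos^2\theta$ with $\pi/80\le\theta\le\pi/3$.* If all $r_i<1/2$, add indices until the sum first reaches $1/4$. Then $1/4\le r<3/4$, as required. Otherwise take $I=\{i\}$ with $r=r_i\ge1/2$.

In the latter case put $D=s_j-s_j'$, and evaluate $U$, $V$ and $w$ at $\boldsymbol s-\boldsymbol s'$. The distribution of $(D,w)$ is invariant under sign changes of its coordinates. By the assumption and (8), $M(\boldsymbol s-\boldsymbol s')$ is within $2\delta$ of a product of symmetric distributions. A sign change of one coordinate of $(U,V)$ therefore moves its distribution by at most $4\delta$. The assumption on $\tau$ gives

$$\Pr(DU\le0)>1/10. \tag{10}$$

Suppose that $r\ge1$. The identity $w^2-r(r-1)D^2=rV^2-(r-1)U^2$ gives two descriptions of the same cone,

$$\mathcal K=\{w>\sqrt{r(r-1)}\,|D|\}=\{\sqrt r\,V<-\sqrt{r-1}\,|U|\}.$$

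Thus $\Pr(\mathcal K,D<0)=\Pr(\mathcal K,D>0)$ and $\Pr(\mathcal K,U>0)\le\Pr(\mathcal K,U<0)+4\delta$. Since $U>rD$ on $\mathcal K$,

$$\begin{aligned}\Pr(\mathcal K,DU\le0)&=\Pr(\mathcal K,D<0)-\Pr(\mathcal K,U<0)\\&\le\Pr(\mathcal K,D>0)-\Pr(\mathcal K,U>0)+4\delta\le4\delta.\end{aligned}$$

Almost surely, $DU\le0$ implies $|w|\ge r|D|>0$, and so this event occurs only in $\mathcal K\cup(-\mathcal K)$. Hence $\Pr(DU\le0)\le8\delta$, contrary to (10).

So $r=\cos^2\theta$ with $0<\theta\le\pi/4$. Writing $\tilde w=w/(\sin\theta\cos\theta)$, we have

$$U=\cos\theta\,(D\cos\theta+\tilde w\sin\theta),\qquad V=\sin\theta\,(D\sin\theta-\tilde w\cos\theta). \tag{11}$$

The sign changes of $w$ and $V$ are thus reflections of the $(D,\tilde w)$-plane in lines meeting at angle $\theta$. Consequently rotation by $2\theta$ moves the distribution of $(D,\tilde w)$ by at most $4\delta$.

Let $m=\lfloor\pi/(2\theta)\rfloor\ge\pi/(4\theta)$. For $0\le l<m$, let $A_l$ be the sector with polar angles in $[-\pi/2+2l\theta,\,-\pi/2+2(l+1)\theta)$. Comparing the wedge $A_0\cup\dots\cup A_{l-1}$ with its rotation gives $\Pr(A_0)\le\Pr(A_l)+4\delta$. The sectors have total probability at most $1/2$, so

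$$\Pr(DU\le0)\le2\Pr(A_0)\le4\theta/\pi+8\delta.$$

By (10), $\theta\ge\pi/80$.

*Step 2.* Now evaluate the forms at $\boldsymbol z$, with $\tilde w$ defined as above. The vector $\boldsymbol\xi=(z_j,\tilde w,z_j',\tilde w')^T$ has independent components. Interchanging $\tilde w$ and $\tilde w'$ preserves its distribution. By (8), interchanging $V$ and $V'$ while keeping $U$ and $U'$ moves it by at most $4\delta$.

Both operations fix the sum of $(z_j,\tilde w)$ and $(z_j',\tilde w')$. By the calculation in (11), their composition rotates the difference by $2\theta$. Some power of it, at most the 27th, rotates the difference by an angle in $[\pi/3,2\pi/3]$. If $Q$ is this rotation, then $\omega(\boldsymbol\xi,O\boldsymbol\xi)\le108\delta$ for the orthogonal matrix

$$O=\frac12\begin{pmatrix}I_2+Q&I_2-Q\\I_2-Q&I_2+Q\end{pmatrix}.$$

All its entries are at least $1/4$ in modulus, so Lemma 3 applies. $\square$

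**Lemma 5.** *If $s$ is continuous and non-normal, then $\Gamma(s-s')\ge\exp\{-C/\Gamma(s)^2\}$.*

**Proof of Lemma 5.** We use Sapogov's theorem ([20]; [10], Chapter VIII), which reads as follows. Let $x_1,x_2$ be independent, let $x_1$ have median zero, and let $x_1+x_2$ be within $\eta<1$ of $N(0,1)$ in Kolmogorov distance. Then

$$\Gamma(x_1)\le C\sigma^{-3}(\log(1/\eta))^{-1/2},$$

where $\sigma^2$ is the variance of $x_1\mathbf 1\{|x_1|\le T\}$ and $T=1+\sqrt{2\log(1/\eta)}$.

We may assume that $\Gamma(s-s')$ is small and that $s$ has median zero. As $s-s'$ is symmetric, after rescaling it is within $\eta=C\,\Gamma(s-s')$ of $N(0,1)$. Then $\Pr(|s|>T)\le2\Pr(|s-s'|>T)\le C\eta$, while $\Pr(|s-s'|>1)\ge1/4$. Hence $\sigma\ge c$, and the theorem applies with $x_1=s$ and $x_2=-s'$. $\square$

**Proof of Theorem 1.** *Upper bound.* By Lemma 1, we may choose $\kappa=C\gamma$ so that $\Gamma(P_\kappa)\ge\gamma$. Let all sources have distribution $P_\kappa$, and let $F_1$ and $F_2$ be the distributions of $\boldsymbol s$ and $R^T\boldsymbol s$.

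First let $k=2$. Let $\mu_1$ be the distribution of $\boldsymbol y/2$, where $y_1,y_2$ are independent with distribution $P_{4\kappa}$. Let $\mu_2$ be its image under $R^T$. The probability distributions

$$G_1=\mu_1*\mu_1*\mu_2*\check\mu_2,\qquad G_2=\mu_1*\check\mu_1*\mu_2*\mu_2$$

are homometric. Replacing $P_{4\kappa}$ by $S_{4\kappa}$ changes each of them by at most $Ce^{-1/(96\kappa^2)}$ in total variation. After this replacement, $\mu_1$ has Fourier transform

$$\exp\{-\|\boldsymbol t\|^2/8-\mathrm i\kappa(t_1^3+t_2^3)/12\},$$

and both $\mu_1*\check\mu_1$ and $\mu_2*\check\mu_2$ become $N_2(\boldsymbol0,I_2/2)$. Thus $G_1$ becomes $S_\kappa\otimes S_\kappa$, and $G_2$ becomes its image under $R^T$. Using Lemma 1 again,

$$TV(F_l,G_l)\le Ce^{-1/(96\kappa^2)}\le e^{-c/\gamma^2},\qquad l=1,2.$$

For $k>2$, append the remaining independent sources to both $G_l$. A symmetrised functional has $W(G_1)=W(G_2)$, and by Lemma 2 this matrix has $L>1/5$ at $F_1$ or at $F_2$.

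*Lower bounds.* Fix $\epsilon>0$. For $\boldsymbol x\sim G$, let $\Delta(W)$ be the $\omega$-distance of $W\boldsymbol x$ from the product distributions. In the symmetrised case, use instead the distance of $W(\boldsymbol x-\boldsymbol x')$ from the products of symmetric distributions. Choose $W(G)$ to minimise $\Delta$ if possible, and otherwise to come within $\epsilon$ of its infimum. Make the choice depend only on the function $\Delta$.

These are IC functionals. At a distribution (1) the minimum is zero, and product distributions are $\omega$-closed by the Cramér–Wold theorem. In the symmetrised case, the theorems of Cramér and Darmois–Skitovich show that a matrix which unmixes the differences also unmixes $\boldsymbol x$.

Now let $F\in\mathcal F_{k,\gamma}$ and $TV(F,G)\le\epsilon$. Comparison with $A^{-1}$ and the triangle inequality show that $M=W(G)A$ satisfies the distance condition of Lemma 4 with $\delta=6\epsilon$. If $L(W(G),F)>1/5$, we conclude that $\Gamma(z_j)\le C\epsilon^c$ for some $j$. In the unrestricted case $\Gamma(z_j)\ge\gamma$. In the symmetrised case $\Gamma(z_j)\ge e^{-C/\gamma^2}$ by Lemma 5. Taking $\epsilon=\gamma^{C'}$ and $\epsilon=e^{-C'/\gamma^2}$, respectively, with a large absolute constant $C'$, gives a contradiction. $\square$

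Theorem 2 requires a distribution on the circle $\mathbb T=\mathbb R/\mathbb Z$ whose differences are nearly uniform but whose sums are concentrated. In the next two proofs, Fourier transforms use the kernel $e^{-2\pi\mathrm i\xi x}$.

**Lemma 6.** *For arbitrarily small $p>0$ there are a probability density $a$ on $\mathbb T$, which is a trigonometric polynomial, and a finite union of arcs $S$ of length at most $3p^2$, such that, with $u=a*a$,*

$$\|a*\check a-1\|_1\le5p,\qquad\int_Su\ge1-p,\qquad\sum_{\xi\ne0}|\hat u(\xi)|^2\le\frac4{p^2},\qquad\max_{\xi\ne0}|\hat u(\xi)|\le\frac p3.$$

**Proof of Lemma 6.** Fix an integer $n$ and put $p=2^{-n/4}$. Let $m$ be large and $q=p^2m^{2n}$. Take independent empirical measures $\mu_1,\dots,\mu_n$, each of $m$ independent uniform points of $\mathbb T$. Let $\chi$ be the uniform density on an arc of length $1/q$, so that $\sum_\xi|\hat\chi(\xi)|^2=q$. Put

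$$a=\mu_1*\dots*\mu_n*\chi.$$

Each $\mu_l*\mu_l$ has at most $m(m+1)/2$ atoms. So $u$ is supported on a union of arcs $S$ of length at most $2(m(m+1)/2)^n/q\le3p^2$.

Next write $\mu_l*\check\mu_l=m^{-1}\delta_0+\nu_l$, where $\nu_l\ge0$ comes from the pairs of distinct points. For $\xi\ne0$, the terms of $\hat\nu_l(\xi)$ belonging to different ordered pairs are orthogonal, so $E|\hat\nu_l(\xi)|^2\le m^{-2}$. The function $\nu_1*\dots*\nu_n*\chi*\check\chi$ is dominated by $a*\check a$ and has integral $(1-1/m)^n$. By Parseval's identity, its expected squared $L^2$ distance from this constant is at most $qm^{-2n}=p^2$. Therefore

$$E\|a*\check a-1\|_1\le p+2n/m.$$

Finally, $E|\hat\mu_l(\xi)|^4\le2/m^2$ and $E|\hat\mu_l(\xi)|^6\le6/m^3$ for $\xi\ne0$. Hence

$$E\sum_{\xi\ne0}|\hat u(\xi)|^2\le q(2/m^2)^n=p^{-2},\qquad E\sum_{\xi\ne0}|\hat u(\xi)|^3\le q(6/m^3)^n,$$

and the last bound tends to zero as $m\to\infty$. By Markov's inequality, some realisation satisfies all four conditions, with $\int_Su=1$. Replacing $a$ by a Fejér mean of sufficiently high order preserves the four conditions. $\square$

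**Proof of Theorem 2.** Take $p$, $a$, $u$ and $S$ from Lemma 6 with $7p^{1/3}\le\delta$. For large $N$ define

$$f(x)=c_N\phi(x)u(Nx),\qquad E_N=\{x:Nx\bmod1\in S\},$$

where $c_N\to1$ is a normalising constant. This density is non-normal, since $u$ is periodic and not constant. As $N\to\infty$ it converges to $\phi$ weakly and in second moment, so Lemma 2 applies. For large $N$, also $\Pr(s_j\in E_N)\ge1-2p$. All $o(1)$ terms below refer to $N\to\infty$.

*Symmetrised functionals.* As before, it suffices to construct a homometric pair for $k=2$. Put $\bar a(\boldsymbol x)=a(x_1)a(x_2)$ and $\bar u(\boldsymbol x)=u(x_1)u(x_2)$, and define $\bar v$ similarly from $a*\check a$. Let $\phi_t$ be the density of $N_2(\boldsymbol0,tI_2)$. Define probability densities by

$$\begin{aligned}\mu_1(\boldsymbol x)&\propto\phi_{1/2}(\boldsymbol x)\,\bar a(N\boldsymbol x)\,\bar a(NR\boldsymbol x),\\ \mu_2(\boldsymbol x)&\propto\phi_{1/2}(\boldsymbol x)\,\bar a(N\boldsymbol x)\,\bar a(-NR\boldsymbol x).\end{aligned}$$

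Each is $\phi_{1/2}$ times a finite sum of exponentials $e_{\boldsymbol\zeta}(\boldsymbol x)=\exp(2\pi\mathrm i\boldsymbol\zeta^T\boldsymbol x)$, with $\boldsymbol\zeta=N(\boldsymbol\xi_1+R^T\boldsymbol\xi_2)$ and $\boldsymbol\xi_1,\boldsymbol\xi_2\in\mathbb Z^2$. Distinct pairs $(\boldsymbol\xi_1,\boldsymbol\xi_2)$ give distinct frequencies, because $\sqrt2$ is irrational. In particular, the normalising constants tend to one, and $(N\boldsymbol x,NR\boldsymbol x)\bmod1$ is asymptotically uniform on $\mathbb T^4$ under $\phi_1$. Moreover,

$$(\phi_{1/2}e_{\boldsymbol\zeta_1})*(\phi_{1/2}e_{\boldsymbol\zeta_2})=\phi_1\,e_{(\boldsymbol\zeta_1+\boldsymbol\zeta_2)/2}\exp\{-\pi^2\|\boldsymbol\zeta_1-\boldsymbol\zeta_2\|^2/2\}.$$

Only equal frequencies survive in the limit. Up to $o(1)$ in $L^1$, therefore,

$$\mu_1*\mu_2=\phi_1\,\bar u(N\,\cdot)\,\bar v(NR\,\cdot),\qquad\mu_1*\check\mu_2=\phi_1\,\bar v(N\,\cdot)\,\bar u(NR\,\cdot).$$

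Since $\|\bar v-1\|_1\le10p$, asymptotic uniformity shows that these homometric distributions are within $5p+o(1)<\delta$ in total variation of the distributions of $\boldsymbol s$ and $R^T\boldsymbol s$, respectively. Lemma 2 gives $\epsilon_S^*(\mathcal F)\le\delta$.

*Unrestricted functionals.* Put $\eta=1/(10k)$. We first show that, for large $N$,

$$\Pr(b_1s_1+b_2s_2+t\in E_N)\le3p\qquad\text{whenever }|b_1|,|b_2|\ge\eta,\ t\in\mathbb R. \tag{12}$$

The transform $\hat f(y)=c_N\sum_\xi\hat u(\xi)\exp\{-2\pi^2(y-N\xi)^2\}$ is a fixed finite number of bumps at mutual distances at least $N$. For $|b|\ge\eta$, the points $Nbl$, $l\in\mathbb Z$, are at least $N\eta$ apart. Uniformly in such $b$, therefore,

$$\sum_l|\hat f(Nbl)|^2\le1+4p^{-2}+o(1),\qquad\sup_{l\ne0}|\hat f(Nbl)|\le p/3+o(1).$$

By Parseval's identity, the density of $N(b_1s_1+b_2s_2+t)\bmod1$ has squared $L^2$ norm

$$\sum_l|\hat f(Nb_1l)|^2|\hat f(Nb_2l)|^2\le1+(p^2+4)/9+o(1)\le2.$$

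As $S$ has length at most $3p^2$, the Cauchy–Schwarz inequality gives (12).

Given $G$, choose a nonsingular affine image $H$ of a product distribution whose total variation distance from $G$ is within $\delta/2$ of the infimum. Take $H=G$ when possible, and let $W(G)$ unmix $H$. This defines an IC functional. If $F\in\mathcal F$ and $TV(F,G)\le1/2-\delta$, then

$$TV(F,H)<1-\delta. \tag{13}$$

Change coordinates so that $F$ is the distribution of $\boldsymbol s$, and put $M=W(G)A$. Fix $j$, take $I=\{i\}$ in (9), and write $w(\boldsymbol x)=\sum_{l\ne j}w_lx_l$. Suppose that $\min(|r_i|,|1-r_i|)\ge\eta$, or that some $|w_l|\ge\eta$. Under the product $F_U\otimes F_V$ of the marginal distributions, $U+V$ is distributed as

$$r_is_j+(1-r_i)s_j'+\sum_{l\ne j}w_l(s_l-s_l').$$

Two of these coefficients are at least $\eta$ in modulus. By (12), this sum lies in $E_N$ with probability at most $3p$.

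By the Hahn decomposition, there is a set $B_U$ on which $H_U\le p^{-1/3}F_U$ and whose complement has $F_U$-probability at most $p^{1/3}$. Choose $B_V$ similarly. The event

$$\{U\in B_U,\ V\in B_V,\ U+V\in E_N\}$$

has $F$-probability at least $1-2p^{1/3}-2p$, because $U+V=x_j$. Its $H$-probability is at most $3p^{1/3}$, because $U$ and $V$ are independent under $H$. Thus $TV(F,H)\ge1-7p^{1/3}$, contrary to (13).

It follows that, for every $i$, the number $r_i$ is within $\eta$ of $0$ or $1$ and all the corresponding $|w_l|$ are below $\eta$. Since $\sum_ir_i=1$, some $r_i$ exceeds $1-\eta$. That row of $M$ is within the angle $\sqrt k\,\eta/(1-\eta)<0.1$ of the $j$th axis. By (7), $L(W(G),F)\le1/5$. $\square$

**Proof of Theorem 3.** Let $\mathcal S$ be the linear space of functions (4). Conditioning such a function on some coordinates of $\boldsymbol s$ amounts to conditioning its kernel on the same coordinates of $\boldsymbol s-\boldsymbol s'$, and the new kernel is again even. Hence the orthogonal projection

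$$\psi\mapsto E[\psi\mid s_i,s_j]-E[\psi\mid s_i]-E[\psi\mid s_j]+E[\psi]$$

maps $\mathcal S$ into itself. It preserves the two constraints

$$E[\psi\,g_i(s_i)s_j]=-1,\qquad E[\psi\,s_ig_j(s_j)]=0, \tag{14}$$

and its values satisfy all the other constraints in (2). We may therefore take $k=2$ and minimise over $\mathcal S$ subject to (14) alone.

A function $v$ is orthogonal to $\mathcal S$ exactly when $E[v(\boldsymbol s)h(\boldsymbol s-\boldsymbol s')]=0$ for all bounded even $h$. By the uniqueness of Fourier transforms it suffices to check $h(\boldsymbol d)=\cos(\boldsymbol t^T\boldsymbol d)$, and this is condition (5). So the closure $\bar{\mathcal S}$ is the orthogonal complement of the phase scores.

There are only finitely many constraints, all continuous and linear, so the infimum over $\mathcal S$ equals that over $\bar{\mathcal S}$. We thus minimise $E[\psi^2]$ over functions that are orthogonal to $s_ig_j(s_j)$ and to all phase scores, subject to the first equation in (14). By the projection theorem, the minimum is the reciprocal of the squared distance stated in the theorem. $\square$

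This proof and the uniqueness in (3) also show that

$$V_{ij}^S=V_{ij}\iff\psi^*\in\bar{\mathcal S}\iff\psi^*\text{ is orthogonal to all phase scores}. \tag{15}$$

Let $\mathcal O_j$ be the closure in $L^2(f_j)$ of the functions $h*f_j$, where $h$ is odd and $E[h(s_j-s_j')^2]<\infty$. It contains the identity function. A product of two odd univariate kernels is an even bivariate kernel, so (3) and (15) give

$$g_i\in\mathcal O_i\ \text{ and }\ g_j\in\mathcal O_j\quad\Longrightarrow\quad V_{ij}^S=V_{ij}. \tag{16}$$

**Proof of Theorem 4.** Let $\bar f$ be the joint density of $\boldsymbol z=(s_i,s_j)^T$. For $\boldsymbol t\in\mathbb R^2$, the function

$$v(\boldsymbol z)=\{\bar f(\boldsymbol z-\boldsymbol t)-\bar f(\boldsymbol z+\boldsymbol t)\}/\bar f(\boldsymbol z)$$

is bounded, since $\log\bar f$ is Lipschitz, and it satisfies (5). If the bounds agree, (15) gives $E[\psi^*(\boldsymbol z+\boldsymbol t)]=E[\psi^*(\boldsymbol z-\boldsymbol t)]$. By (3), this reads

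$$J_j\{K_i'(t_1)+K_i'(-t_1)\}\,t_2=t_1\{K_j'(t_2)+K_j'(-t_2)\}.$$

The left side is even in $t_1$ and the right side is odd, so both vanish identically. Thus $K_i$ and $K_j$ are even.

For the converse, drop the source index. Let $\chi_T$ be the Fejér density on $\mathbb R$, whose Fourier transform is supported on $[-T,T]$. Since the transform of $f$ has no zeros, Wiener's lemma gives a real $\ell\in L^1$ with $\ell*f=\chi_T$. The function $h=g*\ell$ is bounded, and

$$h*(f*\check f)=\chi_T*(g*\check f)=\chi_T*K'$$

is odd. The even part of $h$ is therefore annihilated by convolution with $f*\check f$. By Wiener's Tauberian theorem it vanishes almost everywhere, so $h$ is odd. As $T\to\infty$, $h*f=g*\chi_T$ tends to $g$ in $L^2(f)$. Hence $g\in\mathcal O$, and (16) applies. $\square$

The losses in Theorems 5 and 6 both follow from the next lemma.

**Lemma 7.** *Let $s_i$ and $s_j$ have the same regular density $f$, with score $g$ and information $J$. Suppose that $f'$ is absolutely continuous and that $e=f''/f$ belongs to $L^2(f)$. Let $\rho$ be the $L^2(f)$ distance of the identity function from the span of $1$, $g$ and $e$. Then*

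$$V_{ij}^S\ge\frac1{2(J+1)}+\frac1{2J\rho^2}.$$

**Proof of Lemma 7.** The functions $s$, $g$ and $e$ have mean zero. Write $s=\beta_1g+\beta_2e+r$, where $r$ is orthogonal to $g$ and $e$ and has norm $\rho$. Both $g(s_i)e(s_j)$ and $e(s_i)g(s_j)$ are phase scores, because a derivative of total order three multiplies the Fourier transform by a purely imaginary factor.

Put $T_\pm=g(s_i)s_j\pm s_ig(s_j)$. By (14), $E[\psi T_\pm]=-1$. In $T_-$ the terms with $\beta_1$ cancel, and those with $\beta_2$ are orthogonal to every $\psi\in\mathcal S$. Hence $E[\psi T]=-1$ for

$$T=g(s_i)r(s_j)-r(s_i)g(s_j).$$

The symmetric function $T_+$ and the antisymmetric function $T$ are orthogonal, with squared norms $2(J+1)$ and $2J\rho^2$. Bessel's inequality completes the proof. $\square$

**Proof of Theorem 5.** Let $x$ have density $x^{\alpha-1}e^{-x}/(\alpha-1)!$ on $(0,\infty)$, with factorials of real numbers defined by the gamma function. Its variance is $\alpha$, and the standardised information is $J=\alpha/(\alpha-2)$.

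Let $\alpha\le4$. By (16), it suffices to show that a real, mean zero, square integrable function $v(x)$ orthogonal to $\mathcal O$ vanishes. Put

$$H(z)=(1-z)^\alpha E[v(x)e^{zx}],$$

which is analytic for $\operatorname{Re}z<1/2$. Orthogonality gives $E[v(x)\sin t(x-x')]=0$ for all real $t$. Hence $H(\mathrm it)$ is real, and so $H(\mathrm it)=H(-\mathrm it)$. Thus $H$ extends to an even entire function. For $\operatorname{Re}z\le0$ we have $|H(z)|\le|1-z|^\alpha E|v|$, so $H$ is a polynomial.

As $t\to\infty$, the unit vectors $(1+2t)^{\alpha/2}e^{-tx}$ tend weakly to zero in $L^2$. Therefore $H(-t)=o(t^{\alpha/2})=o(t^2)$. An even polynomial with this property is constant, and $H(0)=0$. It follows that $v=0$.

Let $\alpha>4$. Then Lemma 7 applies, and the span of $1,g,e$ is that of $1,x^{-1},x^{-2}$. So $\alpha\rho^2$ is the minimum of $E[x^{-4}Q(x)^2]$ over monic cubic polynomials $Q$. The monic Laguerre cubic for the weight $x^{\alpha-5}e^{-x}$ has squared norm $6(\alpha-2)!$. Hence $\rho^2=6/\{\alpha(\alpha-1)\}$, and

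$$V_{ij}^S\ge\frac{\alpha-2}{4(\alpha-1)}+\frac{(\alpha-1)(\alpha-2)}{12},\qquad V_{ij}=\frac{\alpha(\alpha-2)}{4(\alpha-1)}.$$

Taking the ratio gives the result. $\square$

**Proof of Theorem 6.** For a regular source, the Gaussian logarithmic Sobolev inequality bounds the Kullback–Leibler divergence from $N(0,1)$ by $(J-1)/2$. Together with Pinsker's inequality, this gives

$$J-1\ge4\,\Gamma(s)^2. \tag{17}$$

By (3), $V_{ij}\le1/(J_i-1)\le1/(4\gamma^2)$.

Next let $\tilde g_j$ and $\tilde J_j$ be the score and information of $d_j=(s_j-s_j')/\sqrt2$. In (4), take the even kernel

$$h=-\frac{\tilde J_j\tilde g_i(d_i)d_j-d_i\tilde g_j(d_j)}{\tilde J_i\tilde J_j-1}.$$

With $H_j(s_j)=E[\tilde g_j(d_j)\mid s_j]$, this gives

$$\psi=-\sqrt2\,\frac{\tilde J_jH_i(s_i)s_j-s_iH_j(s_j)}{\tilde J_i\tilde J_j-1}.$$

The convolution identity $E[g_j(s_j)\mid d_j]=\tilde g_j(d_j)/\sqrt2$ yields $E[H_jg_j]=\tilde J_j/\sqrt2$. The oddness of $\tilde g_j$ yields $E[H_j]=0$ and $E[H_js_j]=1/\sqrt2$. Hence $\psi$ satisfies (2). By the Hoeffding decomposition, $E[\psi^2]\le2E[h^2]$. Using (17) for $d_i$ and then Lemma 5,

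$$V_{ij}^S\le\frac2{\tilde J_i-1}\le\frac1{2\,\Gamma(d_i)^2}\le e^{C/\gamma^2}.$$

For the lower bound, let $x$ have the density $f_\lambda$ of Lemma 1, with $\kappa=C\gamma$ chosen so that $\Gamma(x)\ge\gamma$. The Airy equation gives

$$x=\lambda^2-2\lambda\frac{f_\lambda'(x)}{f_\lambda(x)}+\frac{f_\lambda''(x)}{f_\lambda(x)}+(x-b_0^2)\mathbf 1\{x<0\}.$$

The last term has mean square at most $C/Z_\lambda\le Ce^{-\lambda^3/3}$. Moreover $\operatorname{Var}(x)\sim2\lambda$, $E|x|\le C\lambda^2$ and $|f_\lambda'/f_\lambda|\le\lambda+C(1+\sqrt{|x|})$. The standardised density thus satisfies the assumptions of Lemma 7, with

$$J\le C\lambda^3\qquad\text{and}\qquad\rho^2\le Ce^{-\lambda^3/3}.$$

Consequently $V_{ij}^S\ge c\kappa^2e^{1/(6\kappa^2)}\ge e^{c/\gamma^2}$ for $\gamma\le\gamma_0$. $\square$
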